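# Recall of Past Reinforcements in the Linear Model for a Continuum of Responses

Claude

*Autonomous unpublished manuscript*

This paper asks how much a subject who obeys the linear model of Suppes (1959) remembers of the particular reinforcements received. We work with Suppes's circular disk, on which responses and reinforcements are angles. Let $k(x-y)$ be the smearing density, $\theta\in(0,1)$ the learning parameter, and $Y_j$ the reinforcement given $j$ trials before the last one. Iteration of Suppes's Axiom C3 shows that after long training the response density of an individual subject is

$$p(x)=\theta\sum_{j\ge0}(1-\theta)^j\,k(x-Y_j).\tag{1}$$

Suppes studies the mean of $p$ and some of its moments. We instead stop reinforcing, record $N$ test responses drawn from $p$, and try to read the history $Y=(Y_0,Y_1,\dots)$ from them. Let $I_N$ be the mutual information between the history and the test responses.

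In the finite model there is little to read. With two responses the number of responses of the first kind is a sufficient statistic, so $I_N\le\log(N+1)$. In the continuous model each reinforcement leaves a trace at a place of its own. The trace decays at the rate $\lambda=-\log(1-\theta)$, and it is overlapped by the traces of other trials. We determine how decay and interference combine.

The assumptions, stated precisely in the next section, are these. The smearing density is Lipschitz, and its Fourier coefficients are nonzero and fall off at an exponential rate $h$, with $0\le h<\infty$. The schedule is stationary and ergodic, with bounded conditional densities and marginal density $f$; it may be contingent. The mean response density is positive. The answer is then given by the solution $\phi$ of the Fredholm equation

$$\phi(y)+\frac1\lambda\int_0^{2\pi}g(y-z)\phi(z)f(z)\,dz=1,\qquad g(y)=\frac h2+\sum_{l\ge1}\frac{\tanh lh}{l}\cos ly .\tag{2}$$

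We prove that

$$I_N\sim\frac{(\log N)^2}{8\lambda}\int\phi f ,\tag{3}$$

and that the smallest error with which $Y_j$ can be estimated is

$$N^{o(1)}\min\{1,\ (1-\theta)^{-j}N^{-\phi(Y_j)/2}\}.\tag{4}$$

For the three smearing densities in Suppes's examples $h=0$ and $\phi=1$, so that only decay matters. When $h>0$ we have $0<\phi<1$. Even the last reinforcement is then recalled more slowly than at the rate $N^{-1/2}$, with an exponent that depends on where it fell.

The closest earlier work is in statistics. For a noncontingent schedule, Equation 1 is the geometric stick-breaking mixture of Fuentes-García, Mena, and Walker (2010), with a fixed stick length. Bounds of order $\log^2$ for the entropy and prior mass of smooth mixtures go back to Ghosal and van der Vaart (2001). Aurzada (2007) treats small balls for independent coordinates with exponential weights. The general rates for recovering an infinite mixing measure through an analytic kernel are logarithmic (Nguyen, 2013; for the Cauchy kernel, Bariletto et al., 2026). Polynomial rates are known for finitely many atoms (Batenkov, Goldman, and Yomdin, 2019; Ascolani, 2026), and near-polynomial local rates for infinite Gaussian mixtures (*Local latent recovery*, 2026). Those recovery results concern a fixed or worst-case mixing measure. Ours concern a typical history with known weights, and in that setting they give the exact constant and the exact exponent of every atom. I have not found Equations 3 and 4 elsewhere.

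Several tools are borrowed. The link between Green potentials and the size of classes of analytic functions is classical (Widom, 1972; Fisher and Micchelli, 1980). Bounding volumes by Bézout's theorem is standard in tame geometry (Yomdin and Comte, 2004). We also use Shannon's random coding and the covering bound for information of Yang and Barron (1999). Equation 2 has the form of the equation for the scattering length (Kac, 1974).

## Axioms

Write $\mathbb T$ for the circle, $|x-y|$ for arc distance, $q=1-\theta=e^{-\lambda}$, and $\hat k(l)=\int k(x)e^{-\mathrm ilx}dx$. We assume Equation 1 and the following.

**Axiom M1.** *The density $k$ is Lipschitz on $\mathbb T$, no $\hat k(l)$ vanishes, and $|\hat k(l)|^{1/l}\to e^{-h}$ as $l\to\infty$, where $0\le h<\infty$.*

**Axiom M2.** *The sequence $Y_0,Y_1,\dots$ is stationary and ergodic. Given $Y_1,Y_2,\dots$, the variable $Y_0$ has a density bounded by a constant $A$. If $f$ is the marginal density of $Y_0$, then $r=k*f$ is positive everywhere.*

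**Axiom M3.** *Given $Y$, the test responses $X=(X_1,\dots,X_N)$ are independent with density $p$.*

Axiom M3 says that an unreinforced trial leaves the subject unchanged, as the neutral event does in Estes and Suppes (1959). An estimator may use $\theta$, $k$, the law of the schedule, and auxiliary randomness.

Axiom M2 holds in the noncontingent case if $f$ is bounded and $r>0$. It also holds for the stationary form of any contingent schedule with $0<a\le f(y\mid x)\le A$. To construct that form, let each response be a smeared copy of the reinforcement at an independent geometric lag. With probability $2\pi a$ let the next reinforcement be uniform, and otherwise draw it from the remaining part of $f(y\mid x)$. Following the lags backward, we reach a uniform reinforcement in finitely many steps. The process is therefore a shift-equivariant function of an i.i.d. sequence, and so is stationary and ergodic. The conditional density of a reinforcement given the earlier ones lies between $a$ and $A$.

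We use two consequences of the axioms. First, any $s$ distinct reinforcements have a joint density at most $A^s$. Second, $\min p>0$ almost surely, since $n^{-1}\sum_{j<n}k(x-Y_j)\to r(x)$ uniformly, by the ergodic theorem and equicontinuity.

## The Integral Equation for Retention

When $h=0$ we have $g=0$ and $\phi=1$. In the proofs we assume $h>0$, and we return to $h=0$ after Theorem 2. The letter $C$ denotes constants depending only on $A$, $\lambda$, and an upper bound for $h$.

On the strip $|\operatorname{Im}z|\le h$ put

$$\beta(z)=\prod_{l\in\mathbb Z}\pm\tanh\frac{\pi(z+2\pi l)}{4h},$$

with the plus sign for $l\ge0$. Then $\beta(z+2\pi)=-\beta(z)$, and $|\beta|=1$ on the edges. Thus $-\log|\beta|$ is the periodic Green function of the strip with pole at $0$. Separation of variables shows that it extends $g$, and that for $0\le\tau<h$

$$g_\tau(y):=g(y+\mathrm i\tau)=\frac{h-\tau}2+\sum_{l\ge1}\frac{\sinh l(h-\tau)}{l\cosh lh}\cos ly .\tag{5}$$

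The product formula gives $0<g_\tau\le g$. It also gives $g(t)\le C\log(2\pi/|t|)$ and $|g'(t)|\le C/|t|$ for $0<|t|\le\pi$.

For real $z_1,\dots,z_s$ let $B(z)=\prod_a\beta(z-z_a)$, multiplied by $e^{\mathrm iz/2}$ if $s$ is odd. We call $B$ the *Blaschke product* with these zeros. It is holomorphic and $2\pi$-periodic, and

$$|B|\le e^{h/2}\text{ on the strip},\qquad |B(y)|=e^{-\sum_ag(y-z_a)}\text{ for real }y.\tag{6}$$

Conversely, suppose that $F$ is holomorphic, periodic, bounded by $K$ on the closed strip, and zero at distinct points $z_a\in\mathbb T$. The maximum principle gives

$$|F(y)|\le Ke^{-\sum_ag(y-z_a)}\qquad(y\text{ real}).\tag{7}$$

**Lemma 1.** *Equation 2 has a unique continuous solution, and $\lambda/(\lambda+\pi hA)\le\phi<1$.*

**Proof.** The operator $\psi\mapsto g*(\psi f)$ is compact on $C(\mathbb T)$. If $\lambda\psi+g*(\psi f)=0$, multiply by $\psi f$ and integrate. The Fourier coefficients of $g$ are positive, so $\psi f=0$, and then $\psi=0$. The Fredholm alternative gives existence and uniqueness.

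Put $\phi_0=\lambda/(\lambda+\pi hA)$. Let $V$ and $V_0$ be the Green potentials in the strip of the densities $\phi f/\lambda$ and $\phi_0A/\lambda$. They are continuous, vanish on the edges, and equal $1-\phi$ and $1-\phi_0$ on the real line. At real points where $V>V_0$ we have $\phi<\phi_0$, so $\phi f\le\phi_0A$. Thus $V-V_0$ is subharmonic on the set where it is positive, and this set must be empty. Hence $\phi\ge\phi_0$, and Equation 2 then gives $\phi<1$. Q.E.D.

## Derivation of the Information Retained

Let $L$ be a large parameter, the *level*; for $N$ test trials the level is $L=\frac12\log N$. Put

$$n=\lceil L/\lambda\rceil,\qquad M=\lceil L/h\rceil,\qquad \Gamma=\frac1{2\lambda}\int\phi f,\qquad \rho_j=(\phi(y_j)L-\lambda j)_+ .$$

For $y\in\mathbb T^n$ let $S=\{j<n:\rho_j>0\}$, and let $j(z)$ be the index of a point $y_j$ nearest to $z$. All $o$-terms are uniform in the points and histories concerned. "With high probability" means with probability tending to $1$.

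**Lemma 2.** *With high probability $(Y_0,\dots,Y_{n-1})$ lies in a set $\Omega\subset\mathbb T^n$ on which the following hold.*

*(a) $|y_i-y_j|\ge L^{-3}$ for $i\ne j$.*

*(b) $\sum_{j\in\mathcal A}g(z-y_j)\le C(|\mathcal A|L)^{1/2}$ for every $z\in\mathbb T$ and every index set $\mathcal A$ not containing $j(z)$.*

*(c) $\sum_{j\in S,\,j\ne j(z)}g(z-y_j)=(1-\phi(z))L+o(L)$ for every $z\in\mathbb T$.*

*(d) $\sum_S\rho_j=\frac{L^2}{2\lambda}\int\phi^2f+o(L^2)$ and $\sum_S(1-\phi(y_j))L=\frac{L^2}{\lambda}\int\phi(1-\phi)f+o(L^2)$.*

**Proof.** Part (a) fails with probability $O(n^2L^{-3})$. The probability that some $i$ of the points lie in an arc of length $t=i/(e^2An)$ is at most

$$\binom ni A^i\,2\pi i\,t^{i-1}\le2\pi An\,e^{2-i}.$$

With high probability, then, for every $z$ and every $i\ge2\log n$ the $i$th nearest point is at distance at least $i/(2e^2An)$. It contributes at most $C(n/i)^{1/2}$ to the sum in (b). By (a), the points of smaller rank other than $j(z)$ contribute at most $C\log^2L$ together. This proves (b).

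By the ergodic theorem, $L^{-1}\sum_{j<n}\delta_{(\lambda j/L,\,Y_j)}$ converges weakly, almost surely, to $\lambda^{-1}ds\,f(y)dy$ on $[0,1]\times\mathbb T$. The set $S$ corresponds to the region $s<\phi(y)$, whose boundary is null. This gives (d). It also shows that $L^{-1}\sum_S\min(g,K)(z-Y_j)$ converges to $\lambda^{-1}\min(g,K)*(\phi f)$, uniformly in $z$ by equicontinuity.

The terms with $g>K$ come from an arc whose length $t_K$ tends to $0$ as $K\to\infty$. There are at most $Ct_KL+O(\log L)$ of them. By (b) they contribute at most $Ct_K^{1/2}L+o(L)$, apart from $j(z)$. Letting $K\to\infty$ and using Equation 2 gives (c). To define $\Omega$, let the tolerances in (c) and (d) shrink slowly enough. Q.E.D.

We observe the history through the map $Q:\mathbb T^n\to\mathbb C^M=\mathbb R^{2M}$ given by

$$Q_l(y)=e^L\theta\,\hat k(l)\sum_{j<n}q^je^{-\mathrm ily_j},\qquad1\le l\le M .$$

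By Equation 1,

$$|e^L\hat p(l)-Q_l(Y)|\le1.\tag{8}$$

The derivative of $Q$ in $y_j$ is $e^{L-\lambda j}v(y_j)$, where $v_l(z)=-\mathrm il\theta\hat k(l)e^{-\mathrm ilz}$.

Consider a list of at most $2n$ *traces* $(j_a,z_a)$, with $0\le j_a<n$ and $z_a\in\mathbb T$. Let $G$ be the real Gram matrix of the vectors $e^{L-\lambda j_a}v(z_a)$, and put

$$\mathcal J=\det(I+G)^{1/2},\qquad\Phi=\sum_a(L-\lambda j_a)-\sum_{a<b}g(z_a-z_b).$$

The quantity $\mathcal J$ cannot decrease when traces are added, and it is unchanged when vectors change sign. In $\Phi$ the first sum represents decay and the second interference. For $y\in\Omega$ and the traces $(j,y_j)$ with $j\in S$, parts (c) and (d) of Lemma 2 give

$$\Phi(S)=\sum_S\rho_j+\tfrac12\sum_S(1-\phi(y_j))L+o(L^2)=\Gamma L^2+o(L^2).\tag{9}$$

**Lemma 3.** $\log\mathcal J\ge\Phi-o(L^2)$.

**Proof.** Let there be $s$ traces, and let $H$ be the Gram matrix of the vectors $\xi_a=(e^{-h|l|}e^{\mathrm ilz_a})_{l\in\mathbb Z}$ in $\ell^2$. Let $B=\sum B_le^{\mathrm ilz}$ be the Blaschke product with zeros $z_b$, $b<a$. Parseval's formula on the two edges gives $\sum|B_l|^2e^{2h|l|}\le2e^h$. The functional with coefficients $B_le^{h|l|}$ annihilates $\xi_b$ for $b<a$ and takes the value $B(z_a)$ at $\xi_a$. So the distance from $\xi_a$ to the span of its predecessors is at least $(2e^h)^{-1/2}|B(z_a)|$.

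Let $d_a=e^{L-\lambda j_a}$ and $D=\operatorname{diag}(d_a)$. Multiplying the distances and using Equation 6, we get

$$\det(DHD)\ge e^{2\Phi-O(L)}.$$

Now split $DHD$ by frequency. The term $l=0$ is $dd^{\mathsf T}$. The terms $1\le|l|\le M$ are dominated by $e^{o(L)}G$, by Axiom M1. The remaining terms have trace $O(se^{2L-2hM})=O(L)$. Hence $DHD\preceq e^{o(L)}(I+G)+dd^{\mathsf T}$, and

$$\det(DHD)\le e^{o(L^2)}\,\mathcal J^2\,(1+se^{2L}).\qquad\text{Q.E.D.}$$

**Lemma 4.** *Regard $Q(y)$, or $Q(y)-Q(y')$, as a function of any subset of its variables, and let $\mathcal J$ be formed from the traces of those variables. The integral of $\mathcal J$ over the preimage of any ball of radius $3L$ is at most $e^{O(L\log L)}$.*

**Proof.** By the Cauchy–Binet formula, $\mathcal J$ is at most the sum of the absolute values of all minors of the derivative, the empty minor counting as $1$. There are $e^{O(L)}$ minors. Integrate a minor of order $t$ first over its own $t$ variables. By the change-of-variables formula, the result is at most $(6L)^t$ times the largest number of nondegenerate solutions of the corresponding $t$ equations. In the cosines and sines these are $t$ equations of degree at most $M$, together with $t$ quadrics. Bézout's theorem allows at most $(2M)^t$ such solutions. The other variables contribute $e^{O(L)}$. Q.E.D.

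Lemmas 3 and 4, Equation 9, and the bound $A^n$ on the joint density give, for every $c\in\mathbb R^{2M}$,

$$\Pr\{Y\in\Omega,\ \|Q(Y)-c\|\le3L\}\le e^{-\Gamma L^2+o(L^2)}.\tag{10}$$

The next lemma is the matching bound from the other side.

**Lemma 5.** *There is a function $W=W_L$ of the history, with $e^{O(L^2)}$ values, such that histories with the same value satisfy $\sup|p-p'|\le e^{-L}$. With high probability $W$ lies in a set $\mathcal W$ of at most $e^{\Gamma L^2+o(L^2)}$ values.*

**Proof.** It suffices to reach the accuracy $e^{-L+o(L)}$, since $L$ may then be raised by $o(L)$. We record the history in two stages.

*First stage.* Cut the circle into $\lceil L\rceil$ equal arcs. For each $j<n$ record the arc containing $Y_j$, and let $\phi^*$ be the maximum of $\phi$ on it. Cut this arc into $\lceil e^{\phi^*L-\lambda j}\rceil$ equal pieces and record the piece containing $Y_j$. Call its left endpoint $\tilde Y_j$. There are $e^{O(L^2)}$ records in all. By Lemma 2(d), the logarithm of the number arising from $\Omega$ is at most

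$$\frac{L^2}{2\lambda}\int\phi^2f+o(L^2).\tag{11}$$

*Second stage.* Record the unit lattice cube containing

$$Q(Y)-Q(\tilde Y)=\sum_{j<n}e^{L-\lambda j}\int_{\tilde Y_j}^{Y_j}v(z)\,dz .$$

The two records determine $\hat p(l)$ to within $O(e^{-L})$ for $|l|\le M$, by Equation 8. Also $\sum_{l>M}|\hat k(l)|\le e^{-L+o(L)}$. So they determine $p$ as accurately as required.

It remains to count the cubes. The displayed vector lies in $2\pi n$ times the convex hull of the vectors $\pm e^{(1-\phi(z))L}v(z)$, $z\in\mathbb T$. From these vectors and the coordinate vectors choose $2M$ whose determinant has the largest modulus $\Delta$. By Cramer's rule, each vector of the family is a combination of the chosen ones with coefficients in $[-1,1]$. Every cube that occurs therefore lies in a parallelepiped of volume $(4\pi n+4M)^{2M}\Delta$. So there are at most $e^{O(L\log L)}\Delta$ cubes.

Let $z_1,\dots,z_s$ be the points belonging to the chosen vectors. The distance from $v(z_a)$ to the span of its predecessors is $F(z_a)$, where $F(z)=\langle c,v(z)\rangle$ for a unit vector $c$ orthogonal to that span. This trigonometric polynomial vanishes at $z_b$ for $b<a$, and by Axiom M1 it is bounded by $e^{o(L)}$ on the strip. Equation 7 yields

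$$\log\Delta\le\sum_a(1-\phi(z_a))L-\sum_{a<b}g(z_a-z_b)+o(L^2).$$

Put $\nu=\sum\delta_{z_a}$ and $\sigma=L\phi f/\lambda$, so that $g*\sigma=(1-\phi)L$. Since $g_\tau\le g$, the right side is at most

$$\langle\nu,g_\tau*\sigma\rangle-\tfrac12\langle\nu,g_\tau*\nu\rangle+Mg_\tau(0)+O(L^2\|g-g_\tau\|_1)+o(L^2).$$

By Equation 5, $\langle\nu-\sigma,g_\tau*(\nu-\sigma)\rangle\ge0$. So the first two terms total at most $\frac12\langle\sigma,g_\tau*\sigma\rangle\le\frac12\langle\sigma,g*\sigma\rangle$. Letting $L\to\infty$ and then $\tau\to0$, we obtain

$$\log\Delta\le\frac{L^2}{2\lambda}\int\phi(1-\phi)f+o(L^2).$$

Added to Equation 11, this gives $\Gamma L^2+o(L^2)$. Q.E.D.

By Equation 8, histories with the same value of $W$ have $\|Q(Y)-Q(Y')\|=O(L^{1/2})$.

**Theorem 1.** *Under Axioms M1–M3, $I_N\sim\frac{(\log N)^2}{8\lambda}\int\phi f$. Moreover, if $\mu$ is the law of $p$, then as $\varepsilon\to0$,*

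$$\frac{-\log\mu\{u:\sup|u-p|\le\varepsilon\}}{\log^2(1/\varepsilon)}\longrightarrow\frac1{2\lambda}\int\phi f\quad\text{in probability.}$$

**Proof.** Let $N=e^{2L}$ and $Z_l=e^LN^{-1}\sum_ie^{-\mathrm ilX_i}$ for $1\le l\le M$. By Equation 8, $E\|Z-Q(Y)\|^2\le4M$. Hence

$$\|Z-Q(Y)\|\le L\quad\text{with high probability.}\tag{12}$$

The event $\{Y\in\Omega,\ \|Z-Q(Y)\|\le L\}$ thus has probability $1-o(1)$. If $X$ and $Y$ are made independent, its probability is bounded by Equation 10. Data processing for relative entropy gives $I_N\ge\Gamma L^2-o(L^2)$.

For the upper bound, let $W^*$ record whether $\min p\ge1/L$, together with $W_L$ if this holds and $W_{2L}$ if it does not. The first alternative has high probability. Lemma 5 therefore bounds the entropy of $W^*$ by $\Gamma L^2+o(L^2)$.

For each value of $W^*$ fix a history giving that value, with response density $u$. In the first alternative the relative entropy of $p$ with respect to $u$ is at most $\int(p-u)^2/u\le2\pi L/N$. In the second, $p\le u+1/N$, so its relative entropy with respect to the normalization of $u+1/N$ is at most $2\pi/N$. Hence $I(Y;X\mid W^*)\le2\pi L$, and $I_N\le\Gamma L^2+o(L^2)$.

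Now let $\varepsilon=e^{-L}$ and $\delta>0$. The values in $\mathcal W$ of probability below $e^{-(\Gamma+\delta)L^2}$ have total probability $o(1)$. So with high probability the ball about $p$ has at least this mass. Next consider the densities whose $\varepsilon$-ball has mass above $e^{-(\Gamma-\delta)L^2}$. A maximal disjoint family of such balls has at most $e^{(\Gamma-\delta)L^2}$ members, and the doubled balls cover all these densities. By Equations 8 and 10, their union has probability $o(1)$. Q.E.D.

## Derivation of the Accuracy of Recall

Information about the whole history need not identify any single reinforcement. A very different history might produce nearly the same $p$. The next lemma shows that we are unlikely to meet one.

**Lemma 6.** *For each $\delta>0$ there is a randomized rule with the following property. Given any random vector $Z$ satisfying Equation 12, it returns $y'$ such that, with high probability, $|y'_j-Y_j|\le e^{-\rho_j+4\delta L}$ for all $j$.*

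**Proof.** For $j\ge n$ any guess will do. Draw $\lceil|\mathcal W|e^L\rceil$ independent fictitious histories from the law of $Y$. Return the first one that lies in $\Omega$ and has $\|Q(y')-Z\|\le2L$.

There is such a history with high probability. Indeed, outside an event of probability $o(1)$, the histories in $\Omega$ with the same value of $W$ as $Y$ have total probability at least $e^{-L/2}/|\mathcal W|$, and one of them is then drawn with high probability. We may therefore suppose that the true history $y$ and the returned history $y'$ lie in $\Omega$ and satisfy

$$\|Q(y)-Q(y')\|\le3L.\tag{13}$$

Let $S$ and $\rho_j$ refer to $y$, and put $U(z)=\sum_{i\in S}g(z-y_i)$. Call $j<n$ a *stray* if

$$L-\lambda j-U(y_j')>\delta L .$$

Put $\eta=(\delta/C)^2$, with $C$ from Lemma 2(b).

*There are few strays.* Suppose that there are at least $t=\lfloor\eta L\rfloor$. Add $t$ stray traces $(j,y'_j)$ to the traces of $S$. By Equation 9 and Lemma 2(b) for $y'$, the enlarged list has

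$$\Phi\ge\Gamma L^2+t\delta L-\tfrac12tC(tL)^{1/2}-o(L^2)\ge(\Gamma+\tfrac12\eta\delta)L^2-o(L^2).$$

Apply Lemmas 3 and 4 to $Q(y)-Q(y')$. The probability that two independent histories lie in $\Omega$, satisfy Equation 13, and have this many strays is at most $e^{-(\Gamma+\eta\delta/2)L^2+o(L^2)}$. Only $e^{\Gamma L^2+o(L^2)}$ histories were drawn. So with high probability the returned one has fewer than $\eta L$ strays.

*Few strays imply accurate recall.* If $F$ is holomorphic, periodic, and bounded by a fixed constant on the strip, then

$$\Big|\sum_{j<n}q^j\big(F(y_j)-F(y'_j)\big)\Big|\le e^{-L+o(L)}.\tag{14}$$

To see this, expand $F$ in its Fourier series, whose coefficients are $O(e^{-h|l|})$. The constant term cancels. Equation 13 and Axiom M1 control the terms $1\le|l|\le M$, and the rest total $O(e^{-hM})$.

Fix $a$ with $\rho_a>3\delta L$; for other indices there is nothing to prove. Let $y'_b$ be a point of $y'$ nearest to $y_a$. Let $B$ be the Blaschke product with zeros at $y_i$ for $i\in S\setminus\{a\}$ and at $y'_j$ for the strays $j\ne b$. By Equation 6 and Lemma 2(b), (c),

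$$q^a|B(y_a)|\ge e^{-L+\rho_a-\delta L-o(L)}.\tag{15}$$

Every $y_i$ with $i\ne a$, and every $y_j'$ with $j\ne b$, is at least $L^{-3}/2$ from $y_a$. At such a point $z$ we therefore have $|B(z)|\le e^{-U(z)+O(\log L)}$. If $i\notin S$, then $q^i\le e^{-\phi(y_i)L}$, and Lemma 2(c) gives $q^i|B(y_i)|\le e^{-L+o(L)}$. If $j\ne b$ is not a stray, then $q^j|B(y'_j)|\le e^{-L+\delta L+o(L)}$.

Apply Equation 14 to $F=B\psi$, where $\psi(z)$ is either $1$ or $e^{\mathrm iz}-e^{\mathrm iy_b'}$. All but two terms are now accounted for, and

$$|q^aB(y_a)\psi(y_a)-q^bB(y'_b)\psi(y'_b)|\le e^{-L+\delta L+o(L)}.$$

The second choice of $\psi$, with Equation 15, gives $|y_a-y'_b|\le e^{-\rho_a+2\delta L+o(L)}$. This distance is exponentially small, while all zeros of $B$ are at least $L^{-3}/2$ from $y_a$. The bound on $g'$ then shows that $|B(y'_b)/B(y_a)|\to1$. The first choice of $\psi$ now gives $q^{b-a}\to1$, which forces $b=a$. Q.E.D.

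**Theorem 2.** *Assume Axioms M1–M3, let $\delta>0$, and put*

$$\varepsilon_j=\min\{1,(1-\theta)^{-j}N^{-\phi(Y_j)/2}\}.$$

*(a) There are estimators $T_j$, based on the $N$ test responses, such that $\Pr\{|T_j-Y_j|\le N^\delta\varepsilon_j\text{ for all }j\}\to1$.*

*(b) For every sequence of indices $j=j_N$ and every sequence of estimators $T$, $\Pr\{|T-Y_j|\le N^{-\delta}\varepsilon_j\}\to0$.*

**Proof.** We have $\varepsilon_j=e^{-\rho_j}$, so (a) follows from Lemma 6 and Equation 12.

Suppose that (b) fails. Then, for some $c>0$ and $0<\delta\le1$, and along a subsequence,

$$\Pr\{\log(1/|T-Y_j|)\ge(\phi(Y_j)L-\lambda j)_++\delta L\}\ge c.\tag{16}$$

We shall apply $T$ to many shifts of the history, and so extract more from $W$ than it can contain. Fix a small $\eta>0$, and put

$$m=\lfloor\eta L/\lambda\rfloor,\qquad\Lambda=L+\lambda m+2\log L .$$

From here on $W,\mathcal W,Q,\Omega,S,n$, and $\rho_a$ refer to the level $\Lambda$. For each value $w$ of $W$ fix a history giving it, with response density $u_w$ and $Q$-value $Z_w$. Lemma 6, applied to $Z_W$, gives guesses $T^*_a$ such that with high probability $|T_a^*-Y_a|\le e^{-\rho_a+\eta L}$ for all $a$.

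For $i<m$ let $p^{(i)}$ be the response density of the shifted history $(Y_i,Y_{i+1},\dots)$, and put

$$u^{(i)}=q^{-i}\Big(u_W-\theta\sum_{b<i}q^bk(\cdot-Y_b)\Big).$$

This function has integral $1$ and differs from $p^{(i)}$ by at most $L^{-2}e^{-L}$. If it is nonnegative, simulate $N$ responses from it and apply $T$; otherwise guess arbitrarily. Call the result $T_{j+i}$.

When $\min p^{(i)}\ge1/L$, the function $u^{(i)}$ is a density, and the simulated sample has relative entropy at most $2\pi L^{-3}$ with respect to a sample from $p^{(i)}$. By stationarity, Equation 16, and $\Lambda-L\le\eta L+o(L)$, we have with probability at least $c-o(1)$, uniformly in $i$,

$$\log(1/|T_{j+i}-Y_{j+i}|)\ge\rho_{j+i}+(\delta-\eta)L-o(L).$$

Let $\mathcal A$ be the set of integers in $[0,m)\cup[j,j+m)$. For $a\in\mathcal A$ let $e^{-s_a}$ be the distance from $Y_a$ to the nearer of its one or two guesses, or $e^{-3L}$ if that is larger. Put $\Xi=\sum_{\mathcal A}(s_a-\rho_a)$. Then $|\Xi|=O(L^2)$ always, and the two estimates of accuracy give

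$$E\,\Xi\ge\frac\eta\lambda(c\delta-2\eta)L^2-o(L^2).\tag{17}$$

For an upper bound, form $\mathcal J$ from the variables $y_i$ with $i<n$ and $i\notin\mathcal A$. On $\Omega$, Lemma 2(c) shows that

$$\Phi(S\setminus\mathcal A)=\Phi(S)-\sum_{a\in\mathcal A}\rho_a-\sum_{\substack{a<b\\ a,b\in S\cap\mathcal A}}g(y_a-y_b)+o(L^2).$$

The last sum is at most $C\eta^{3/2}L^2$, by Lemma 2(b). Hence, by Lemma 3 and Equation 9,

$$e^\Xi\le e^{-\Gamma\Lambda^2+C\eta^{3/2}L^2+o(L^2)}\;\mathcal J\prod_{a\in\mathcal A}e^{s_a}\qquad\text{on }\Omega.\tag{18}$$

Fix the auxiliary randomness and a value $w$. The guesses for $y_a$ then depend only on variables $y_i$ with $i\in\mathcal A$ and $i<a$, and $\int e^{s_a}dy_a=O(L)$. Integrate $\mathcal J\prod e^{s_a}$ over the set $\|Q(y)-Z_w\|\le\Lambda$, which contains all histories with $W=w$. Take first the variables outside $\mathcal A$, using Lemma 4, and then those of $\mathcal A$ in decreasing order. The result is $e^{O(L\log L)}$, and the joint density of these variables is at most $e^{O(L)}$.

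Summing over $w\in\mathcal W$, we get from Equation 18 and Lemma 5

$$E\big[e^\Xi;\ Y\in\Omega,\ W\in\mathcal W\big]\le e^{C\eta^{3/2}L^2+o(L^2)}.$$

By Markov's inequality, $\Xi\le C\eta^{3/2}L^2+o(L^2)$ with high probability. The same bound holds for $E\,\Xi$, since $|\Xi|=O(L^2)$. With Equation 17 this gives

$$\eta(c\delta-2\eta)\le C\eta^{3/2},\tag{19}$$

which is false for small $\eta$. Q.E.D.

*The case $h=0$.* Lemma 5 now holds with $\Gamma_0=1/(2\lambda)$ in place of $\Gamma$. The first stage alone suffices, with $\phi=1$, because $k$ is Lipschitz. Outside Lemma 5, the proofs use of the rate in Axiom M1 only the lower bound $|\hat k(l)|\ge e^{-hl-o(l)}$. This holds for every auxiliary $h\in(0,1]$, so we run them with such an $h$. The constants $C$ do not depend on it, and by Lemma 1 both $1-\phi$ and $\Gamma_0-\Gamma$ lie in $[0,Ch]$.

Theorem 1 follows on letting $h\to0$. In Lemma 6 the number of fictitious histories gains a factor of at most $e^{ChL^2}$, which is harmless when $Ch<\eta\delta/2$. In Equation 19 the right side gains a term $Ch$, and we choose $h$ after $\eta$. The auxiliary $\rho_j$ lies between $(L-\lambda j)_+-ChL$ and $(L-\lambda j)_+$, so both parts of Theorem 2 follow.

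## Some Numerical Examples

**Example 1.** *Suppes's smearing densities.* His triangular reinforcement density is bounded and positive almost everywhere, so Axiom M2 holds. The trigonometric and exponential smearing densities have the Fourier coefficients

$$\frac{(-1)^{l+1}}{4l^2-1}\qquad\text{and}\qquad\frac{1-(-1)^le^{-\pi}}{(1-e^{-\pi})(1+l^2)},$$

so Axiom M1 holds with $h=0$.

The parabolic density has $\hat k(l)=4(\sin la-la\cos la)/l^3$, with $a=(3/4)^{1/3}$. Up to a power of $l$, its modulus is that of the linear form

$$2\mathrm ila-\log\frac{1+\mathrm ila}{1-\mathrm ila}-2t\log(-1)$$

for a suitable integer $t=O(l)$. This form is nonzero by Lindemann's theorem. A nonzero linear form in two logarithms, with algebraic entries of bounded degree and height at most $H\ge4$, has modulus at least $\exp(-(\log H)^{O(1)})$ (Baker, 1975, Chapter 3). Here $H=l^{O(1)}$, so again $h=0$.

In all three cases $I_N\sim(\log N)^2/(8\lambda)$, and the last reinforcement can be recalled to within $N^{-1/2+o(1)}$.

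**Example 2.** *Cauchy smearing.* Let

$$k(x)=\frac{\sinh h}{2\pi(\cosh h-\cos x)},$$

so that $\hat k(l)=e^{-h|l|}$. If $f$ is uniform, Equation 2 has the constant solution

$$\phi=\frac{\lambda}{\lambda+h/2},\qquad\text{and}\qquad I_N\sim\frac{(\log N)^2}{8(\lambda+h/2)} .$$

The rates of decay and interference simply add. For $\theta=0.1$ and $e^{-h}=0.81$ we get $\phi=\frac12$. The last reinforcement is then recalled to within $N^{-1/4+o(1)}$. Recall with polynomial accuracy extends back about $2.37\log N$ trials, against $4.75\log N$ in Example 1.

**Example 3.** *Rotated reinforcement.* Suppes proposes a contingent schedule that displaces the reinforcement from the response by a given mean angle. Keep the Cauchy smearing, and let $f(y\mid x)$ be a function of $y-x$ lying between two positive constants. The stationary process is invariant under rotation, so $f$ is uniform. The results of Example 2 hold whatever the angle.

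## Further Results on the Choice of Schedule

Theorems 1 and 2 depend on the schedule only through $f$. We can therefore ask which $f$ is remembered best, and where on the disk recall is poorest.

**Theorem 3.** *Let $h>0$, and let $f$ be a bounded density.*

*(a) $\int\phi f\le\lambda/(\lambda+h/2)$, with equality only for uniform $f$.*

*(b) If $f$ is continuous, and $h,\lambda\to0$ with $\pi h/\lambda=\gamma$ fixed, then $\phi\to1/(1+\gamma f)$ in $L^2(f)$.*

**Proof.** Put $u=\phi f$ and $\bar\phi=\int u$. Multiplying Equation 2 by $u$ and integrating, we get

$$\bar\phi=\int\phi^2f+\frac h{2\lambda}\bar\phi^2+\frac1\lambda\sum_{l\ge1}\frac{\tanh lh}{l}|\hat u(l)|^2\ \ge\ \Big(1+\frac h{2\lambda}\Big)\bar\phi^2 .$$

Equality forces $u$ to be constant. Then $\phi$ is constant by Equation 2, and hence so is $f$. This proves (a).

For (b), the product formula shows that $g/(\pi h)$ is an approximate identity. So $1/(1+\gamma f)$ satisfies Equation 2 up to an error that tends uniformly to zero. The operator on the left of Equation 2 is at least the identity on $L^2(f)$, so its inverse has norm at most $1$. Q.E.D.

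Thus for slow learning and narrow analytic smearing, a reinforcement is recalled worst where reinforcements are most frequent.

Finally, compare Theorems 1 and 2. The logarithmic accuracies $\rho_j$ with which single reinforcements can be recalled add up to about $\frac{L^2}{2\lambda}\int\phi^2f$. The information retained is about $\frac{L^2}{2\lambda}\int\phi f$. When $h>0$ the second quantity is strictly larger, so a fixed fraction of what the subject retains is not accounted for by the accuracy of recall of single trials. It corresponds to the second stage of Lemma 5, and in the numerical case of Example 2 it is one half.

These results are asymptotic in $\log N$, and the estimator of Lemma 6 is not meant for computation. They do not cover smearing densities with $h=\infty$, such as the wrapped normal.
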